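# Class Similarity Breaks the Rank Barrier of Conformal Prediction in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) turns a classifier into label sets with guaranteed coverage, and methods are compared by their average set size. The standard scores, including LAC, RAPS and SAPS, admit labels in the order of their logits. Fargion, Dabah and Tirer observed that penalizing labels dissimilar to the top-1 prediction beats even LAC, which is optimal for a perfect classifier. We give a mechanism for this in a balanced Gaussian mixture with equal-norm means and independent logit noise of variance $\sigma^2$. This model is the high-dimensional limit of a classifier built from estimated class means.

First, for every geometry of the means, a rank-preserving predictor is no better than the noise-free optimum at a signal-to-noise ratio divided by $1+\sigma^2$, up to a constant factor and a small coverage slack. If the similarity matrix has small effective rank, smoothing the logits with it removes this loss. Second, in suitable superclass models with $C$ classes, the penalty applied to any bounded score gives sets polynomially smaller than those of every rank-preserving method. In another regime it gives bounded sets where those methods need $\exp(\Omega(\sqrt{\log C}))$ labels. Finally, we find the exact size exponents on regular hierarchies. For classes defined by binary attributes, when sets are polynomially large, we prove that a small soft penalty achieves a polynomial gain that no class partition can achieve.

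## 1 Introduction

Conformal prediction (Vovk et al., 2005) outputs a set that contains the true label with probability at least $1-\alpha$. Coverage holds for any score function, so scores compete on efficiency, the expected size of the set. The usual choices are LAC (Sadinle et al., 2019), APS (Romano et al., 2020), RAPS (Angelopoulos et al., 2021) and SAPS (Huang et al., 2024). They differ in how many labels they take, but all take them in the order of the logits.

Fargion, Dabah and Tirer (2025) depart from this order by penalizing labels that are dissimilar to the predicted class. Their model-agnostic variant uses a given partition into superclasses. Their model-specific variant uses cosine similarities between the class means of the network's features. In their experiments the penalty reduces the size of LAC sets, and the model-specific variant does best.

Their theory gives the sign of the derivative of the size at zero penalty, for partitions, in terms of densities at the threshold. It leaves the soft variant open, and it does not identify why LAC can be beaten. LAC applied to the true posterior is optimal, so any explanation must name a defect of the classifier that its own similarities can repair.

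This paper identifies such a defect and measures its cost. When class means are estimated in high dimension, each logit carries noise that does not vanish, while the similarities between different means are estimated consistently. A method that follows the logit order pays for this noise in every geometry. A method that consults the similarities can avoid it.

**Summary of main contributions.** All results concern the Gaussian model of Section 3.

- We prove a non-asymptotic lower bound on every rank-preserving predictor, for every class geometry (Theorem 4.3). When the effective rank is small, similarity smoothing recovers the noise-free optimum (Theorem 4.4).
- For large superclasses in arbitrary position, the noisy top-1 prediction has at most twice the noise-free Bayes error of the superclass problem, plus an explicit remainder (Theorem 5.1). This yields unbounded gains for the algorithm of Fargion et al., with any bounded base score (Corollary 5.2).
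- On regular hierarchies we determine the size exponents of rank-preserving, penalized and unrestricted predictors, under a non-degeneracy condition (Theorem 6.1).
- On binary attributes, in the regime of polynomially large sets, we separate soft similarity from all partitions by a polynomial factor (Theorem 6.2).

## 2 Related Work

**Class structure in CP.** The closest work is Fargion et al. (2025), whose penalty we analyze. Ding et al. (2023) cluster classes to improve class-conditional coverage. Goren et al. (2024) and Mortier et al. (2025) use a known hierarchy to constrain the form of the output.

**Estimated class means.** The accumulation of estimation noise in high-dimensional classifiers is classical (Bickel and Levina, 2004). So is shrinkage across related means (Efron and Morris, 1972; McCallum et al., 1998), and the smoothing matrix in Section 4 is of this type. Neural collapse (Papyan et al., 2020) motivates our classifier. Without logit noise, the regular simplex maximizes top-1 accuracy (Mulgund, 2026).

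**Decoding and spin glasses.** Ranking noisy logits is a form of mismatched list decoding (Merhav et al., 1994). Lemma 4.2 is a standard converse (Polyanskiy et al., 2010). Hierarchical logits form a generalized random energy model (Derrida, 1985; Capocaccia et al., 1987). Attribute logits form a random energy model in a random field (Arguin and Kistler, 2014). The factor 2 in Theorem 5.1 arises as in Cover and Hart (1967).

**Summary.** To our knowledge, the barrier for arbitrary geometries, the unbounded gains of the penalty, and the separation of soft similarity from partitions are new.

## 3 Preliminaries on Conformal Prediction and the Model

Split CP evaluates a score $S(x,y)$ on $n$ calibration pairs. It lets $\hat t$ be the $\lceil (n+1)(1-\alpha)\rceil$-th smallest value, or $+\infty$ if there is none, and returns $\{y:S(x,y)\le\hat t\}$. For i.i.d. data the coverage is at least $1-\alpha$. Given a dissimilarity $d$ and the top-1 prediction $\hat y$, Fargion et al. use
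$$S_\lambda(x,y)=S(x,y)+\lambda\, d(y,\hat y(x)). \tag{1}$$
We write $\mathcal C_\lambda$ for the resulting set.

**Assumption 1.** The label $Y$ is uniform on $[C]$, and $X=ru_Y+Z$. Here $r>0$, the $u_y$ are unit vectors, and $Z$ is an independent standard Gaussian vector. The Gram matrix $M=(\langle u_y,u_{y'}\rangle)$ is called the *geometry*.

**Assumption 2.** The logits are $z_y=W_y+\sigma\xi_y$, where $W_y=\langle u_y,X\rangle$ and the $\xi_y$ are standard Gaussians, independent of each other and of $(X,Y)$.

We call this the model $(M,r,\sigma)$. Put $\omega=\sqrt{1+\sigma^2}$ and $\hat y=\arg\max_y z_y$. The *rank* of the true label is $R=\#\{y:z_y\ge z_Y\}$. Unless stated otherwise, $\sigma>0$.

Assumption 2 describes a learned classifier. Let $X\in\mathbb R^p$, let $r\hat u_y$ be the mean of $N$ training points from class $y$, and use the logits $\langle\hat u_y,X\rangle$.

**Proposition 3.1.** Fix $C,M,r$, and let $p,N\to\infty$ with $p/(r^2N)\to\sigma^2$. The Gram matrix of the $\hat u_y$ converges in probability to $M+\sigma^2I$. Given the training set, the joint law of the label and the logits converges to that of $(M,r,\sigma)$ in total variation, in probability.

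We work in this limit. The model-specific penalty $d^{MS}$ of Fargion et al. is then one minus the cosine matrix of $J(M+\sigma^2I)J$, where $J=I-\mathbf 1\mathbf 1^\top/C$.

**Definition 3.2.** A *predictor* maps $z$ to a subset $\mathcal C\subseteq[C]$. It may use $M$, $r$, $\sigma$ and independent randomness, such as calibration data.

1. It is *valid* if $\mathbb P(Y\in\mathcal C)\ge1-\alpha$.
2. It is *rank-preserving* if $y\in\mathcal C$ and $z_{y'}>z_y$ imply $y'\in\mathcal C$.
3. It is *anchored for $d$* if $y\in\mathcal C$, $z_{y'}>z_y$ and $d(y',\hat y)\le d(y,\hat y)$ imply $y'\in\mathcal C$.

Let $\mathrm{Opt}_\alpha$, $\mathrm{Rank}_\alpha$ and $\mathrm{Anch}_\alpha$ be the infimum of $\mathbb E|\mathcal C|$ over valid predictors that are, respectively, unrestricted, rank-preserving, and anchored for $1-M$.

LAC, APS, RAPS and SAPS are rank-preserving for all temperatures and hyperparameters. Applying (1) to any of them gives a predictor anchored for $d$.

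We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. In asymptotic statements $C\to\infty$ with $\alpha\in(0,1)$ and $\sigma$ fixed, and "w.h.p." means with probability tending to one. Appendix A contains the proofs.

## 4 The Rank Barrier and Its Removal

If $\sigma=0$ or $M=I$, the posterior is a softmax of the logits, and LAC at the right temperature is optimal. A gain therefore requires both noise and similarity.

**Logit noise harms ranks as much as feature noise.** Our main tool compares independent noise on the logits with noise of the same strength on the features.

**Lemma 4.1.** The rank $R$ in $(M,r,\sigma)$ and the rank $R'$ in $(M,r/\omega,0)$ can be coupled so that $\mathbb P(R'>KR)\le4/\sqrt K$ for all $K>0$.

**Lemma 4.2.** Under Assumption 1, let $\mathcal C$ be a randomized function of $X$ with $|\mathcal C|\le K$. Then for all real $t$,
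$$\mathbb P(Y\in\mathcal C)\le\Phi(r-t)+\frac KC\,e^{t^2/2}.$$
Consequently, for $0<\epsilon<(1-\alpha)/2$,
$$\mathrm{Opt}_\alpha(M,r,0)\ge\epsilon^2C\exp\Big(-\tfrac12\big(r-\Phi^{-1}(1-\alpha-2\epsilon)\big)^2\Big). \tag{2}$$

**Theorem 4.3 (rank barrier).** For every $C,M,r,\sigma$ and $0<\epsilon<(1-\alpha)/3$,
$$
\begin{aligned}
\mathrm{Rank}_\alpha(M,r,\sigma)&\ge\frac{\epsilon^3}{128}\,\mathrm{Opt}_{\alpha+\epsilon}\Big(M,\frac r\omega,0\Big)\\
&\ge\frac{\epsilon^5}{128}\,C\exp\Big(-\tfrac12\Big(\frac r\omega-\Phi^{-1}(1-\alpha-3\epsilon)\Big)^2\Big).
\end{aligned}
$$

**Similarity can remove the noise.** Let $H=M(M+\sigma^2I)^{-1}$. The posterior given the logits is
$$\mathbb P(Y=y\mid z)\propto\exp\Big(r(Hz)_y-\tfrac{r^2}2(HM)_{yy}\Big).$$
Thresholding it, with random tie-breaking, attains $\mathrm{Opt}_\alpha$ (Sadinle et al., 2019). This is LAC applied to logits smoothed by similarity. We call $\operatorname{tr}H\le\operatorname{rank}M$ the *effective rank*.

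**Theorem 4.4.** Let $\delta=r\sigma\sqrt{\operatorname{tr}H/C}$. For every $M$ with $\alpha+2\sqrt\delta<1$,
$$\mathrm{Opt}_{\alpha+2\sqrt\delta}(M,r,\sigma)\le(1+\sqrt\delta)\,\mathrm{Opt}_\alpha(M,r,0).$$

**Corollary 4.5.** Let $r=s\sqrt{2\log C}$ with $s>0$ fixed. For every sequence of geometries,
$$\mathrm{Rank}_\alpha\ge C^{1-s^2/\omega^2-o(1)},\qquad \mathrm{Opt}_\alpha\ge C^{1-s^2-o(1)}.$$
If also $\max_{y\ne y'}|M_{yy'}|\to0$ and $\operatorname{rank}M=o(C/\log C)$, then $\mathrm{Opt}_\alpha=C^{(1-s^2)_++o(1)}$.

**Discussion.** Suppose $\delta$ is small. Rank-preserving methods are limited by the noise-free problem at signal-to-noise ratio $r^2/(1+\sigma^2)$, whereas smoothing attains the noise-free performance at $r^2$. No choice of score, temperature or geometry removes the first limitation.

The effect on set size depends on how fast the noise-free optimum falls with $r$. Random unit vectors in dimension $\lceil\log^2C\rceil$ satisfy the conditions of Corollary 4.5. With $s>1$ and $\sigma$ large, the ratio of sizes is then $C^{1-\epsilon}$ for arbitrarily small $\epsilon$.

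## 5 Breaking the Barrier with the Out-of-Group Penalty

Smoothing reads all the logits, while the penalty (1) reads only the identity of the largest. We show that this can suffice.

Partition the classes into $G\ge2$ groups of size $k$, with group map $g$, and let
$$u_y=\sqrt q\,v_{g(y)}+\sqrt{1-q}\,e_y,\qquad 0<q\le1. \tag{3}$$
The $v_1,\dots,v_G$ are arbitrary unit vectors. The $e_y$ are orthonormal and orthogonal to all the $v_g$. Put $\varsigma^2=1-q+\sigma^2$. Let $e^*$ be the Bayes error for recovering $g(Y)$ from $r\sqrt q\,v_{g(Y)}+Z$, a problem with no logit noise.

**Theorem 5.1.** In the geometry (3), the out-of-group error $p_1=\mathbb P(g(\hat y)\ne g(Y))$ satisfies
$$p_1\le2e^*+\exp\big(-k\bar\Phi(\varsigma r)\big).$$
Suppose also that $S$ takes values in $[0,1]$, that $d\le d_0$ within groups, and that $d\ge d_0+\Delta$ across groups for some $\Delta>0$. Then for $\lambda>1/\Delta$,
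$$\mathbb E|\mathcal C_\lambda|\le k+C\exp\big(-2n(\alpha-p_1-2/n)_+^2\big).$$

The binary out-of-group penalty has $\Delta=1$. Every bounded score can be rescaled to $[0,1]$.

**Corollary 5.2.** Let the $v_g$ be orthonormal. Use any score with values in $[0,1]$, either the binary penalty or $d^{MS}$, any $\lambda>\omega^2/q$, and $n/\log C\to\infty$.

(a) Fix $q\in(0,1]$, $0<s\le1/\omega$ and $0<\gamma<qs^2$. If $r=s\sqrt{2\log C}$ and $G=C^{\gamma+o(1)}$, then
$$\mathbb E|\mathcal C_\lambda|\le C^{1-\gamma+o(1)}.$$

(b) Fix $b<\Phi^{-1}(1-\alpha)$ and $D\ge0$. Let $r=\omega(\sqrt{2\log C}+b)$ and $q=1-D/r$. For every sufficiently large constant $k$, the top-1 accuracy stays bounded away from zero and
$$\mathbb E|\mathcal C_\lambda|\le k+o(1).$$
At the same $r$ and $\sigma$, every sequence of geometries has
$$\mathrm{Rank}_\alpha\ge\exp\Big(\big(\Phi^{-1}(1-\alpha)-b-o(1)\big)\sqrt{2\log C}\Big).$$

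**Discussion.** The maximum of $k$ independent Gaussians fluctuates on the scale $1/\sqrt{\log k}$. Taking the top-1 class therefore suppresses the noise at the level of groups. The rank of the true label has no such protection.

In (a), the penalty beats every rank-preserving method on every geometry by a polynomial factor once $\gamma>s^2/\omega^2$. As $q\to1$ and $\gamma\to s^2$, its exponent tends to $1-s^2$. By (2), no predictor on any geometry has a smaller exponent, even without logit noise. Part (b) shows that an unbounded gain is compatible with small groups and non-vanishing accuracy.

## 6 Extension to Model-Specific Class Similarity

### 6.1 Hierarchies

Let the classes be the leaves of a tree of fixed depth $L$. Each node at depth $l-1$ has $n_l=C^{\gamma_l+o(1)}$ children, where $\gamma_l>0$ and $\sum_l\gamma_l=1$. Assign orthonormal vectors $e_w$ to the nodes. Writing $y_l$ for the ancestor of $y$ at depth $l$, set
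$$u_y=\sum_{l=1}^L\sqrt{q_l}\,e_{y_l},\qquad q_l>0,\quad\sum_lq_l=1.$$
Let $r=s\sqrt{2\log C}$, with $s$ and the $q_l$ fixed.

Put $\Gamma_l=\sum_{j>l}\gamma_j$ and $Q_l=\sum_{j>l}q_j$. Let $\nu_j=q_j$ for $j<L$, and $\nu_L=q_L+\sigma^2$. For $0\le l<L$ define
$$f_l=\Gamma_l-\frac{s^2Q_l^2}{Q_l+\sigma^2},\qquad h_l=\Gamma_l-s^2\Big(Q_l-q_L+\frac{q_L^2}{\nu_L}\Big),$$
$$E_l=s(1-Q_l)+\max\Big\{\sum_{j>l}\sqrt{\nu_j}\,x_j\ :\ \sum_{l<j\le i}x_j^2\le\sum_{l<j\le i}\gamma_j\ \text{ for all } i>l\Big\}.$$
Set $f_L=h_L=0$ and $E_L=s$.

**Theorem 6.1.** Suppose that $l\mapsto E_l$ has a unique maximizer $l^*$. Then
$$\log_C\mathrm{Rank}_\alpha\to\max_{l}f_l,\qquad \log_C\mathrm{Anch}_\alpha\to\max_{l\ge l^*}f_l,\qquad \log_C\mathrm{Opt}_\alpha\to\max_lh_l.$$
The second exponent is attained by keeping the largest logits within the depth-$l^*$ superclass of $\hat y$.

**Discussion.** The prediction $\hat y$ agrees with $Y$ down to depth $l^*$. Anchoring deletes the terms $f_l$ with $l<l^*$ from the maximum, and it can do no more.

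For example, take $L=2$, $q_1=q$, $s\le1/\omega$ and $\gamma_1=\gamma<qs^2$. Then
$$E_0=\sqrt{q\gamma}+\varsigma\sqrt{1-\gamma},\qquad E_1=qs+\varsigma\sqrt{1-\gamma},\qquad E_2=s,$$
so $l^*=1$. Also $f_1=h_1>\max(h_0,0)$. Hence an anchored predictor has the optimal exponent among all predictors. Its gain in exponent over rank-preserving methods is
$$(f_0-f_1)_+=\Big(\frac{s^2q\sigma^4}{\varsigma^2\omega^2}-(qs^2-\gamma)\Big)_+.$$
For every $q\in(0,1)$ and $\sigma>0$, this is positive when $\gamma$ is close to $qs^2$.

### 6.2 Attributes

On a hierarchy, one well-chosen partition attains the anchored exponent. This fails for other geometries.

Let the classes be the vectors $y\in\{\pm1\}^m$, so that $C=2^m$. Put $u_y=y/\sqrt m$ and $r=\beta\sqrt m$, with $\beta>0$ fixed. For $V\sim N(\beta,1)$ define
$$\psi(\theta)=\mathbb E\log\cosh(\theta V)+\frac{\sigma^2\theta^2}2,\qquad I_0=\sup_{\theta\ge0}\{\theta\beta-\psi(\theta)\}.$$

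**Theorem 6.2.** Suppose that $I_0<\log2$, which holds for instance if $\beta^2<2\sigma^2\log2$.

(a) Uniformly over all partitions of the classes, every valid predictor anchored for the binary out-of-group penalty has
$$\mathbb E|\mathcal C|\ge e^{m(\log2-I_0-o(1))}.$$
This includes all valid rank-preserving predictors.

(b) For every sufficiently small $\lambda>0$ there is a $c>0$ with the following property. The $\lceil e^{m(\log2-I_0-c)}\rceil$ classes with the largest values of
$$z_y+\lambda\sqrt m\,M_{y\hat y}$$
contain $Y$ w.h.p.

**Discussion.** Here $d^{MS}$ is a decreasing affine function of $M$ off the diagonal. The order in (b) is therefore that of (1) with the base score $-z_y$, or equivalently the negative log-softmax. Using the position in this order as a conformal score gives exact validity. By the calibration argument of Theorem 5.1, the size bound persists when $n/\log C\to\infty$.

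Thus, in this model, every small soft penalty gives a polynomial gain, and no partition does. The proof traces the gain to a single fact: noise forces the best weighting of the logits to underuse the evidence in the features, and the top-1 class returns part of that evidence.

## 7 Conclusion

In Gaussian mixtures with independent logit noise, following the logit order costs at least a factor $1+\sigma^2$ in signal-to-noise ratio relative to the noise-free optimum, whatever the geometry. Class similarity can recover this loss, and in some regimes the top-1 prediction alone is enough.

The results assume equal priors, equal norms and isotropic features. The link to a trained classifier takes the high-dimensional limit before the number of classes grows. In the regimes with polynomially large rank-preserving sets, top-1 accuracy vanishes, and only Corollary 5.2(b) gives a gain for the penalty at non-vanishing accuracy. We have not tested how much of the gain on real networks is due to this mechanism. The best anchored exponent over all geometries remains open for $1/\omega<s<\omega$.

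## A Proofs

We use two elementary facts repeatedly. First, $\bar\Phi(t+x)\le\bar\Phi(t)e^{-tx}$ for $t,x\ge0$.

Second, Markov's inequality gives the following **first-moment bound**. Consider at most $C^{\Gamma+o(1)}$ centered Gaussians of variance $v$, with arbitrary dependence, and fix $x,\epsilon>0$. Then w.h.p. at most $C^{\Gamma-x^2/v+\epsilon}$ of them exceed $(x-o_{\mathbb P}(1))\sqrt{2\log C}$.

### A.1 Proof of Proposition 3.1

We have $\hat u_y=u_y+\Xi_y/(r\sqrt N)$, with independent standard Gaussian vectors $\Xi_y$. Moreover,
$$\langle\Xi_y,u_{y'}\rangle=O_{\mathbb P}(1),\qquad\langle\Xi_y,\Xi_{y'}\rangle=p\,\mathbb I\{y=y'\}+O_{\mathbb P}(\sqrt p).$$
Let $\hat U$ have rows $\hat u_y$. Then $\hat U\hat U^\top\to M+\sigma^2I$, and $\hat Uu_y$ converges to column $y$ of $M$.

Given the training set and $Y=y$, the logits are $N(r\hat Uu_y,\hat U\hat U^\top)$. The limiting covariance is nonsingular, so convergence of the parameters gives convergence in total variation. ∎

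### A.2 Proof of Lemma 4.1

Let $a$ be column $Y$ of $M$. Given $Y$, draw $\zeta^\perp\sim N(0,M-aa^\top)$ independently of $W$ and $\xi$. Put
$$\zeta=a\,\xi_Y+\zeta^\perp,\qquad z'=W+\sigma\zeta.$$
Given $Y$, the vector $\zeta$ is $N(0,M)$ and independent of $W$. Hence $z'/\omega$ follows the model $(M,r/\omega,0)$. Let $R'$ be its rank. Since $\zeta_Y=\xi_Y$, we have $z'_Y=z_Y$.

Let $\mathcal F$ be generated by $(Y,W,\xi_Y)$, and put $\tau=\bar\Phi(|\xi_Y|)$. Fix $j\ne Y$. Given $\mathcal F$, the variable $\xi_j$ has the law of $a_j\xi'+\zeta_j^\perp$, where $\xi'$ is a fresh standard Gaussian. Whatever the sign of $a_j$, the event $a_j\xi'\ge a_j\xi_Y$ has conditional probability at least $\tau$. It is also independent of $\zeta_j^\perp$. Therefore
$$\mathbb P(z_j\ge z_Y\mid\mathcal F)\ge\tau\,\mathbb P(z'_j\ge z_Y\mid\mathcal F).$$
Summing over $j$ gives $\tau\,\mathbb E[R'\mid\mathcal F]\le1+\mu$, where $\mu=\mathbb E[R-1\mid\mathcal F]$.

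Given $\mathcal F$, the variable $R-1$ is a sum of independent indicators. Thus
$$\mathbb E[1/R\mid\mathcal F]=\int_0^1\mathbb E[x^{R-1}\mid\mathcal F]\,dx\le\int_0^1e^{-(1-x)\mu}\,dx\le\min(1,1/\mu).$$
The ranks $R$ and $R'$ are independent given $\mathcal F$, so $\mathbb E[\tau R'/R]\le2$. Finally, $2\tau$ is uniform on $(0,1)$, and
$$\mathbb P(R'>KR)\le\mathbb P(\tau<K^{-1/2})+\mathbb P(\tau R'/R>K^{1/2})\le4/\sqrt K.\qquad∎$$

### A.3 Proof of Lemma 4.2

We have $\mathbb P(W_Y>t)=\Phi(r-t)$. Let $\mathbb E_0$ denote expectation when $X$ is standard Gaussian. Then
$$\mathbb P(Y\in\mathcal C,\,W_Y\le t)=\frac1C\sum_y\mathbb E_0\Big[\mathbb I\{y\in\mathcal C,\,W_y\le t\}\,e^{rW_y-r^2/2}\Big]\le\frac KC\,e^{rt-r^2/2}.$$
Since $rt-r^2/2\le t^2/2$, the first claim follows.

For (2), take a valid predictor with expected size $\bar n$. Replace its output by $\emptyset$ whenever the size exceeds $\bar n/\epsilon$. This loses at most $\epsilon$ in coverage. Now apply the first claim with $\Phi(r-t)=1-\alpha-2\epsilon$. ∎

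### A.4 Proof of Theorem 4.3

Let $\mathcal C$ be valid and rank-preserving, with expected size $\bar n$. There are almost surely no ties, so $R\le|\mathcal C|$ whenever $Y\in\mathcal C$. By Markov's inequality,
$$\mathbb P(R\le2\bar n/\epsilon)\ge1-\alpha-\epsilon/2.$$
Lemma 4.1 with $K=64/\epsilon^2$ gives
$$\mathbb P(R'\le128\bar n/\epsilon^3)\ge1-\alpha-\epsilon.$$
In the model $(M,r/\omega,0)$, output all classes of rank at most $128\bar n/\epsilon^3$. There are at most that many such classes. This proves the first inequality, and the second follows from (2). ∎

### A.5 Proof of Theorem 4.4

Let $W^*=Hz+\eta$, where $\eta\sim N(0,\sigma^2H)$ is independent. Given $Y=y$, the covariance of $W^*$ is
$$H(M+\sigma^2I)H+\sigma^2H=M,$$
which is the covariance of $W$. The two means differ by column $y$ of $r(M-HM)=r\sigma^2H$, and this column lies in the range of $M$. The squared Mahalanobis distance between the means is $r^2\sigma^4(HM^+H)_{yy}$.

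An eigenvalue $x$ of $M$ contributes $\sigma^2x/(x+\sigma^2)^2\le x/(x+\sigma^2)$ to $\sigma^2\operatorname{tr}(HM^+H)$. The squared distance therefore averages to at most $\delta^2$ over $y$. Hence $(Y,W^*)$ and $(Y,W)$ are within $\delta$ in total variation.

Take a valid predictor for $(M,r,0)$ with expected size $\bar n$. Replace outputs larger than $\bar n/\sqrt\delta$ by $\emptyset$, and apply the result to $W^*$. The coverage is at least $1-\alpha-\sqrt\delta-\delta$. The expected size is at most $\bar n+\delta\bar n/\sqrt\delta$. ∎

### A.6 Proof of Corollary 4.5

The lower bounds follow from Theorem 4.3 and (2), since logit noise cannot decrease $\mathrm{Opt}_\alpha$. Also $\mathrm{Opt}_\alpha\ge1-\alpha$.

For the upper bound, note that $W_Y=r+O_{\mathbb P}(1)$. Uniformly in $j\ne Y$, we have $W_j=o(r)+\langle u_j,Z\rangle$. By the first-moment bound, the noise-free rank is w.h.p. at most $C^{(1-s^2)_++\epsilon}$. Since $\delta\to0$, Theorem 4.4 applied at level $\alpha/2$ completes the proof. ∎

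### A.7 Proof of Theorem 5.1

Write $g_0=g(Y)$ and $a_g=\sqrt q\,\langle v_g,X\rangle$. Then
$$z_y=a_{g(y)}+\varsigma\eta_y+r(1-q)\,\mathbb I\{y=Y\}, \tag{4}$$
where the $\eta_y$ are i.i.d. standard Gaussians independent of $(Y,a)$. Given $a$, the group $g_0$ has law $\rho_g\propto e^{ra_g}$. In particular, $e^*=\mathbb E[1-\max_g\rho_g]$.

Let $T$ be the maximum of the $\eta_y$ in group $g_0$. Then
$$\mathbb P(T<\varsigma r)\le e^{-k\bar\Phi(\varsigma r)},\qquad\mathbb E[k\bar\Phi(T)]=\frac k{k+1}\le1.$$
An out-of-group error requires a class $y$ in a group $g\ne g_0$ with $\eta_y\ge T+(a_{g_0}-a_g)/\varsigma$.

Suppose that $\rho_{g_0}\ge1/2$, so that $a_{g_0}\ge a_g$ for all $g$, and that $T\ge\varsigma r$. Given $(Y,a,T)$, the probability of an error is at most
$$k\bar\Phi(T)\sum_{g\ne g_0}e^{-r(a_{g_0}-a_g)}=k\bar\Phi(T)\,\frac{1-\rho_{g_0}}{\rho_{g_0}}.$$
The variable $T$ is independent of $(Y,a)$. Bounding the error probability by $1$ when $\rho_{g_0}<1/2$, we obtain
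$$p_1-e^{-k\bar\Phi(\varsigma r)}\le\mathbb E\min\Big(1,\frac{1-\rho_{g_0}}{\rho_{g_0}}\Big)=\mathbb E\sum_g\min(\rho_g,1-\rho_g)\le2e^*.$$

For the size bound, labels in the group of $\hat y$ have penalized score at most $1+\lambda d_0$. All other labels have a strictly larger score, because $\lambda\Delta>1$. Suppose that at least $n(1-\alpha)+2$ calibration points have $g(\hat y)=g(Y)$. Then $\hat t\le1+\lambda d_0$, and $\mathcal C_\lambda$ lies within one group. By Hoeffding's inequality, this supposition fails with probability at most $\exp(-2n(\alpha-p_1-2/n)_+^2)$. ∎

### A.8 Proof of Corollary 5.2

Here $J(M+\sigma^2I)J=M+\sigma^2I-c\,\mathbf 1\mathbf 1^\top$, with $c=(\varsigma^2+qk)/C$. So $d^{MS}$ satisfies the condition of Theorem 5.1 with $\Delta=q/(\omega^2-c)\ge q/\omega^2$. For either penalty, it suffices to show that $\limsup p_1<\alpha$.

(a) Since $\gamma<qs^2$, a union bound over the groups gives $e^*\to0$. Moreover,
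$$k\bar\Phi(\varsigma r)=C^{1-\gamma-\varsigma^2s^2+o(1)}\to\infty,$$
because $\gamma+\varsigma^2s^2<\omega^2s^2\le1$. Thus $p_1\to0$.

(b) Each logit outside the true group is $N(0,\omega^2)$. By a union bound, w.h.p. all of them are below $\omega\sqrt{2\log C}$. By (4), the logits in the true group, minus $\omega\sqrt{2\log C}$, converge jointly in law to
$$\omega b+\eta_0+\sigma\eta_j-D\,\mathbb I\{j\ne1\},\qquad j=1,\dots,k.$$
Here the $\eta_j$ are independent standard Gaussians, and index $1$ is the true class.

The maximum of these variables is positive with probability tending to one as $k\to\infty$. So $\limsup p_1<\alpha$ for large $k$. For fixed $k$, the first variable is positive and largest with positive probability, which gives the accuracy claim. The lower bound is Theorem 4.3, with $C\to\infty$ and then $\epsilon\to0$. ∎

### A.9 Proof of Theorem 6.1

Let $T_l$ be the set of classes that share the depth-$l$ ancestor of $Y$, and put $T_{L+1}=\emptyset$. Let $R_l$ be the rank of $Y$ within $T_l$. We first show that
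$$\log_CR_l\to\max_{j\ge l}f_j\quad\text{in probability.} \tag{5}$$

Fix $j<L$. For $y\in T_j\setminus T_{j+1}$ we have
$$z_y-z_Y=-rQ_j+N_y-N_Y.$$
Here $N_y\sim N(0,Q_j+\sigma^2)$ is the noise below depth $j$, and $N_Y=O_{\mathbb P}(1)$. The first-moment bound gives the upper bound in (5).

For the lower bound, condition on $T_j$. Up to a common shift and a factor $\sqrt{Q_j}$, the logits in $T_j$ follow our model with $C^{\Gamma_j+o(1)}$ classes, amplitude $r\sqrt{Q_j}$ and noise $\sigma/\sqrt{Q_j}$. Lemma 4.1 compares $R_j$ with a noise-free rank at amplitude
$$r'=\frac{rQ_j}{\sqrt{Q_j+\sigma^2}}.$$
Apply Lemma 4.2 with $t=r'+\sqrt{r'}$. It gives $R_j\ge C^{f_j-\epsilon}$ w.h.p. for every $\epsilon>0$. Since $R_l\ge R_j\ge1$ for $j\ge l$, this proves (5).

**Rank-preserving predictors.** Such a set has at least $R_0$ elements when it covers $Y$. Conversely, the top $C^{\max_lf_l+\epsilon}$ classes cover $Y$ w.h.p. This proves the first limit.

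**Anchored predictors.** We use the ground-state formula of the generalized random energy model (Capocaccia et al., 1987). Take a tree of fixed depth with $C^{\gamma_j+o(1)}$ children per node at level $j$, and independent $N(0,\nu_j)$ weights on that level. The largest path sum, divided by $\sqrt{2\log C}$, converges in probability to the maximum of $\sum_j\sqrt{\nu_j}x_j$ subject to $\sum_{j\le i}x_j^2\le\sum_{j\le i}\gamma_j$ for all $i$.

It follows that the largest logit in $T_l\setminus T_{l+1}$ is $(E_l+o_{\mathbb P}(1))\sqrt{2\log C}$. Hence $\hat y\in T_{l^*}\setminus T_{l^*+1}$ w.h.p. On this event, every $y\in T_{l^*}$ has $M_{y\hat y}\ge1-Q_{l^*}=M_{Y\hat y}$. An anchored set that covers $Y$ then has at least $R_{l^*}$ elements.

Conversely, keeping a fixed number of the largest logits in the depth-$l^*$ superclass of $\hat y$ is an anchored rule. The second limit now follows from (5).

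**Unrestricted predictors.** Let $g(y)$ be the parent of $y$, and put $a_{g(y)}=\sum_{l<L}\sqrt{q_l}\,\langle e_{y_l},X\rangle$. Then
$$z_y=a_{g(y)}+\sqrt{\nu_L}\,\eta_y+rq_L\,\mathbb I\{y=Y\},$$
with i.i.d. standard Gaussians $\eta_y$.

For the lower bound, fix $l<L$. Reveal $T_l$, all coordinates $\langle e_w,X\rangle$ at depths below $L$ in index (that is, depths $1,\dots,L-1$), and all $(z_y-a_{g(y)})/\sqrt{\nu_L}$. These determine $z$. After the known shift is removed, they satisfy Assumption 1 with $C^{\Gamma_l+o(1)}$ classes and squared amplitude $r^2Q_l'$, where
$$Q_l'=Q_l-q_L+q_L^2/\nu_L.$$
The argument for (2) gives $\mathrm{Opt}_\alpha\ge C^{h_l-o(1)}$. The case $l=L$ is the bound $\mathrm{Opt}_\alpha\ge1-\alpha$.

For the upper bound, let $\bar z_g$ be the average logit among the children of $g$. Since $n_L$ is polynomial in $C$, we have $\max_g|\bar z_g-a_g|=o_{\mathbb P}(1)$. Put
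$$\tilde z_y=\bar z_{g(y)}+\frac{q_L}{\nu_L}\big(z_y-\bar z_{g(y)}\big).$$
Uniformly over $y\in T_l\setminus T_{l+1}$,
$$\tilde z_y-\tilde z_Y=-rQ'_l+N'_y+O_{\mathbb P}(1),\qquad N'_y\sim N(0,Q'_l).$$
By the first-moment bound, the $C^{\max_lh_l+\epsilon}$ classes with the largest $\tilde z_y$ cover $Y$ w.h.p. ∎

### A.10 Proof of Theorem 6.2

Put $\ell_y=\sqrt m\,z_y=\langle y,X\rangle+\sigma\sqrt m\,\xi_y$. The variables $V_i=Y_iX_i$ are i.i.d. $N(\beta,1)$, so $\ell_Y/m\to\beta$ in probability.

For odd integrable $f$, splitting the density of $V$ into even and odd parts gives the Nishimori identity
$$\mathbb Ef(V)=\mathbb E[f(V)\tanh(\beta V)]. \tag{6}$$
Hence $\psi'(\beta)=\beta+\sigma^2\beta$. Since $\psi'(0)=0$ and $\psi''\ge\sigma^2$, the equation $\psi'(\theta_0)=\beta$ has a unique solution, and $0<\theta_0<\beta$.

The function $I(\theta)=\theta\psi'(\theta)-\psi(\theta)$ increases to infinity on $[0,\infty)$, and $I(\theta_0)=I_0$. Let $\theta_1>\theta_0$ solve $I(\theta_1)=\log2$. The sufficient condition in the statement follows from $\psi(\theta)\ge\sigma^2\theta^2/2$.

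Given $X$, draw $y$ uniformly and $\xi$ from $N(0,1)$, and put $\ell=\langle y,X\rangle+\sigma\sqrt m\,\xi$. Let $P_\theta$ be this law reweighted by $e^{\theta\ell}/\mathcal Z_\theta$. Under $P_\theta$, the $y_i$ are independent with means $\tanh(\theta X_i)$, and $\xi$ is an independent $N(\theta\sigma\sqrt m,1)$ variable.

By the law of large numbers, $m^{-1}\log\mathcal Z_\theta\to\psi(\theta)$. By Hoeffding's inequality and the Gaussian tail bound, for each $\epsilon>0$ there is a $c_\epsilon>0$ such that, w.h.p. over $X$,
$$P_\theta\big(|\ell/m-\psi'(\theta)|>\epsilon\big)\le e^{-c_\epsilon m}. \tag{7}$$

**Step 1: counting in large cells.** Call a cell $A$ of the partition *large* if $|A|\ge2^me^{-\eta m}$, where $\eta\in(0,1)$ will be chosen below. Fix $\theta>0$ and set $F_A(X)=\log P_\theta(y\in A)$.

Each partial derivative of $F_A$ is at most $2\theta$ in absolute value. Since $X=\beta Y+Z$, Gaussian concentration and the bounded-differences inequality give
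$$\mathbb Ee^{t(F_A-\mathbb EF_A)}\le e^{\kappa mt^2}\quad\text{for all real }t,\qquad\kappa=2\theta^2(1+\beta^2).$$
By sign symmetry, $\mathbb Ee^{F_A}=|A|/2^m$. Because $F_A\le0$, a large cell has $\mathbb Ee^{\sqrt\eta F_A}\ge e^{-\eta m}$. Taking $t=\sqrt\eta$ gives
$$\mathbb EF_A\ge-(1+\kappa)\sqrt\eta\,m.$$
Also, $\mathbb P(F_A<\mathbb EF_A-\sqrt{8\kappa\eta}\,m)\le e^{-2\eta m}$. There are at most $e^{\eta m}$ large cells, so w.h.p. all of them satisfy $P_\theta(y\in A)\ge e^{-\kappa'\sqrt\eta\,m}$, where $\kappa'=1+\kappa+\sqrt{8\kappa}$.

Given $\epsilon>0$, choose $\eta$ so that $\kappa'\sqrt\eta<\min(\epsilon,c_\epsilon)$. By (7), w.h.p. every large cell has
$$P_\theta\big(y\in A,\ |\ell/m-\psi'(\theta)|\le\epsilon\big)\ge e^{-\epsilon m}.$$
Undoing the reweighting, the expected number, given $(X,Y)$, of classes $y\in A$ with $\ell_y\ge m(\psi'(\theta)-\epsilon)$ is at least
$$\exp\big(m[\log2-I(\theta)-(\theta+2)\epsilon]\big).$$
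Given $(X,Y)$, this number is a sum of independent indicators. If the exponent is positive, the number is therefore w.h.p. at least half its mean. We apply this to the cell of $Y$, when it is large, and to the whole cube.

Take $\theta$ slightly above $\theta_0$ and $\epsilon$ small. Then for every $\epsilon'>0$ there is an $\eta>0$ such that, w.h.p.:

- the rank of $Y$ among all classes is at least $e^{m(\log2-I_0-\epsilon')}$;
- if the cell of $Y$ is large, the same holds for the rank of $Y$ within that cell.

Taking $\theta$ slightly below $\theta_1$ shows that $\ell_{\hat y}\ge m(\psi'(\theta_1)-\epsilon')$ w.h.p., for every $\epsilon'>0$.

**Step 2: the top-1 class.** We claim that for bounded measurable $h$,
$$\frac1m\sum_ih(V_i)\,Y_i\hat y_i\to\mathbb E[h(V)\tanh(\theta_1V)]\quad\text{in probability.} \tag{8}$$
Call $y$ atypical if $m^{-1}\sum_ih(V_i)Y_iy_i$ differs from this limit by more than $\epsilon$. By Hoeffding's inequality, w.h.p. the atypical classes have $P_{\theta_1}$-probability at most $e^{-cm}$, for some $c>0$.

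Given $(X,Y)$, the expected number of atypical classes with $\ell_y\ge m(\psi'(\theta_1)-\epsilon')$ is then at most
$$2^m\mathcal Z_{\theta_1}e^{-\theta_1m(\psi'(\theta_1)-\epsilon')}e^{-cm}=e^{m(\theta_1\epsilon'-c+o(1))}.$$
This tends to zero for small $\epsilon'$. Together with Step 1, it proves (8).

**Step 3: proof of (a).** By (8) and (6), the overlap $\rho=\langle Y,\hat y\rangle/m$ converges in probability to $\mathbb E\tanh(\theta_1V)\in(0,1)$.

The model is invariant under sign flips and permutations of the coordinates. Given $\rho$, the pair $(Y,\hat y)$ is therefore uniform among pairs with that overlap. Its law is at most $m+1$ times that of a $\rho$-correlated pair $(Y,Y')$ of uniform vectors, because such a pair has overlap exactly $\rho$ with probability at least $1/(m+1)$.

The small-set expansion theorem (O'Donnell, 2014, Section 9.5) states that, for $\rho\in[0,1]$,
$$\mathbb P(Y\in A,\ Y'\in A)\le(|A|/2^m)^{2/(1+\rho)}.$$
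Sum this over the cells that are not large. Given $\rho\ge0$, the probability that $Y$ and $\hat y$ share such a cell is at most $(m+1)e^{-\eta m(1-\rho)/(1+\rho)}$. Thus w.h.p. either the cell of $Y$ is large, or $\hat y$ lies in another cell.

In the first case, an anchored set that covers $Y$ contains every class in the cell of $Y$ with a larger logit. In the second case, it contains every class with a larger logit. Step 1 now gives
$$\mathbb E|\mathcal C|\ge(1-\alpha-o(1))\,e^{m(\log2-I_0-\epsilon')}$$
for every $\epsilon'>0$. All the estimates are uniform over partitions.

**Step 4: proof of (b).** Put $\ell^\lambda_y=\ell_y+\lambda\langle y,\hat y\rangle$. Let $B\in\{\pm1\}$ satisfy $\mathbb E[B\mid V]=\tanh(\theta_1V)$. By (8), $\ell_Y^\lambda/m\to\beta+\lambda\mathbb EB$.

Given $(X,Y,\hat y,\ell_{\hat y})$, each $\xi_y$ with $y\ne\hat y$ is a standard Gaussian conditioned to lie below some level. This conditioning can only decrease $\mathbb Ee^{\theta_0\sigma\sqrt m\,\xi_y}$. Hence the conditional expectation of $\sum_{y\ne\hat y}e^{\theta_0\ell_y^\lambda}$ is at most
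$$2^m\,e^{m\sigma^2\theta_0^2/2}\prod_i\cosh\big(\theta_0(V_i+\lambda Y_i\hat y_i)\big).$$
The logarithm of each factor has the form $h_0(V_i)+h(V_i)Y_i\hat y_i$, with $h_0(V)$ integrable and $h$ bounded. So (8) and the law of large numbers apply.

By Markov's inequality, for every $\epsilon>0$ the rank of $Y$ under $\ell^\lambda$ is w.h.p. at most $1+e^{m(\log2-\mathcal J(\lambda)+\epsilon)}$, where
$$\mathcal J(\lambda)=\theta_0(\beta+\lambda\mathbb EB)-\mathbb E\log\cosh\big(\theta_0(V+\lambda B)\big)-\frac{\sigma^2\theta_0^2}2.$$
We have $\mathcal J(0)=I_0$. By (6),
$$\mathcal J'(0)=\theta_0\,\mathbb E\Big[\tanh(\theta_1V)\big(\tanh(\beta V)-\tanh(\theta_0V)\big)\Big].$$
This is strictly positive, because $\theta_0<\beta$ and both factors have the sign of $V$. Thus $\mathcal J(\lambda)>I_0$ for all small $\lambda>0$, and any $c$ with $0<c<\min\{\mathcal J(\lambda),\log2\}-I_0$ has the required property. ∎
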